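# Consistency Without Slack in Sequential Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the sequential fairness model of Heidari and Krause, two individuals who arrive within $K$ rounds of each other must receive outcomes that differ by at most their distance plus a slack $\gamma>0$. This delays learning by up to $K/\gamma$ rounds. We ask whether the slack is needed, and show that a random population supplies slack of its own. Let $\sigma$ be the expected distance from a point to its *second* nearest neighbor among $K+1$ arrivals, minimized over the point. For every distribution on every separable metric space, and every $\gamma\in[0,1]$, the optimal delay lies between $K/(\gamma+\sigma)$ and $K/(\gamma+\sigma/\ln 2K)$, up to universal constants. Both ends are attained, already on the real line. In particular, learning with $\gamma=0$ is possible unless all individuals are identical. The heaviest atom of the population determines the exponential growth rate of the delay in $K$, and its Frostman dimension determines the polynomial rate.

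## 1 Introduction

A decision maker who learns must sometimes change its mind, while one who treats like cases alike is bound by its recent decisions. Heidari and Krause [2018] reconcile these demands with two concessions. Only decisions at most $K$ rounds apart are compared, and every comparison is allowed an additive slack $\gamma$. Their algorithm, Consistently Follow The Leader (CFTL), spends the slack to move toward a new hypothesis and reaches it in $K/\gamma$ rounds.

The second concession is hard to defend. It allows two identical applicants, arriving one after the other, to receive different outcomes. Yet the known guarantee becomes infinite as $\gamma\to0$, and it comes with a matching example.

In that example, all individuals have the same features. In any other population a precedent is transmitted imperfectly. A decision binds a similar individual in the next window, who binds another, and each link weakens the constraint by the distance it covers. This raises our question: *for a given population, how long does a precedent survive?*

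We answer it without regularity assumptions. The difficulty is that a precedent survives along the best of exponentially many chains of individuals, and these chains can exploit clusters at many scales at once. Our main result (Theorem 2) is that the best chain beats a very simple one by at most a factor $O(\log K)$. The simple chain stays as close as it can to one fixed point, and its cost is a second-nearest-neighbor distance. We also show that this lifetime is the optimal learning delay for the population, and that CFTL attains it without knowing the population (Theorem 1).

With no slack, the delay behaves as follows.

| Population | Delay for $\gamma=0$ |
|---|---|
| A single point | Infinite |
| Fixed finite support, heaviest atom $p<1$ | $\Theta((1-p)^{-K})$ |
| Any distribution with heaviest atom $p<1$ | $(1-p)^{-K}e^{o(K)}$ |
| Uniform on a $\beta$-dimensional cube | $\Theta(K^{1+1/\beta})$ |

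Thus rounding continuous features to a fixed grid turns a delay polynomial in $K$ into an exponential one.

### 1.1 Related Work

Individual fairness as a Lipschitz condition is due to Dwork et al. [2012]. The closest work to ours is [Heidari and Krause, 2018], from which we take the model and the algorithm. Their bound does not depend on the population and requires $\gamma>0$.

Gupta and Kamble [2021] compare decisions across all time. They show that the two-sided constraint typically forces linear regret, and they obtain sublinear regret under a one-sided constraint. Recent work imposes exact Lipschitz constraints within each batch of arrivals [En *et al.*, 2026] or on each round's policy [Xue *et al.*, 2026]. Neither constraint links decisions made in different rounds. Ours is exact, two-sided, and links overlapping windows.

Our analysis concerns a first-passage problem that resembles the offline optimum of chasing random sets. Coester and Umenberger [2025] bound that optimum from below for bounded densities in finite-dimensional normed spaces, using a union bound at a single scale. Example 1 below is in the same spirit. Theorem 2 also covers atoms, singular distributions and arbitrary metrics, and gives nearly matching bounds for each distribution.

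We borrow three further ideas. The link between Lipschitz labelings and shortest paths is classical [McShane, 1934]. Our simple chain is the winnowing scheme of Schleimer et al. [2003], with distances in place of hash values. Example 2 is an analogue of the logarithmic lower bound for task systems on uniform metrics [Borodin *et al.*, 1992].

## 2 Model and Preliminaries

In round $t$ the learner sees a context $x_t$ in a separable metric space $(\mathcal X,d)$, outputs $\bar y_t\in[0,1]$, and then sees the true label $y_t$. The pairs $(x_t,y_t)$ are i.i.d., and the *population* $\nu$ is the law of $x_t$. We index rounds by the integers and shift the origin when convenient.

Replacing $d$ by $\min\{d,1\}$ changes none of the constraints below, so we assume $d\le1$. Balls $B(x,r)$ are closed. Fix an integer $K\ge1$ and $\gamma\in[0,1]$, and write
$$c(s,t)=d(x_s,x_t)+\gamma .$$

**Definition 1 (Consistency)** *Outputs are* $(\gamma,K)$-consistent *if $|\bar y_s-\bar y_t|\le c(s,t)$ whenever $|s-t|\le K$. A learner with consistent outputs* learns $\mathcal H$ in $N$ rounds *if, with probability at least $1-\delta$, all outputs after the first $N$ agree with one hypothesis whose expected loss is within $\epsilon$ of the best in $\mathcal H$.*

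This is the definition of Heidari and Krause with $\gamma=0$ permitted. We use the weakest form of their assumption on $\mathcal H$.

**Assumption 1** *Every $h\in\mathcal H$ maps $\mathcal X$ to $[0,1]$ and satisfies $|h(x)-h(x')|\le d(x,x')+\gamma$.*

A *chain* is a sequence of rounds $t_0<\dots<t_m$, called its vertices, with $m\ge0$ and $t_i-t_{i-1}\le K$. Its *cost* is $\sum_i c(t_{i-1},t_i)$. It *spans* $[s,t]$ if $t_0\le s$ and $t_m\ge t$.

**Definition 2 (Delay)** *Let $\rho_t$ be the least cost of a chain that starts in a round $\le0$ and ends at $t$. Let $\tau=\sup\{t:\rho_t<1\}$. The* delay *of the population is*
$$T=\min\{n\ge K:\ \Pr[\tau\ge n]\le 1/2\},$$
*with $T=\infty$ if there is no such $n$.*

So $\tau\ge n$ exactly when some chain of cost less than $1$ spans $[0,n]$.

**Lemma 1** *If $T<\infty$, then $\Pr[\tau\ge 3kT]\le2^{-k}$ for every integer $k\ge0$.*

**Proof** A chain spanning $[s,t]$ has a contiguous subchain that spans $[s,t]$ and lies in $(s-K,t+K)$. Since $T\ge K$, the events "a chain of cost less than $1$ spans $[3iT,3iT+T]$", for $0\le i<k$, therefore depend on disjoint sets of rounds. Each has probability at most $1/2$, and $\tau\ge3kT$ implies all of them. ∎

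Let $\psi(p)=(1+Kp)(1-p)^K$. This is the probability that a set of mass $p$ receives at most one of $K+1$ arrivals. It decreases in $p$, and since $(1+u)e^{-u/2}\le2$,
$$(1-p)^K\le\psi(p)\le2(1-p)^{K/2}.\tag{1}$$

**Definition 3 (Intrinsic Slack)** *Let $\sigma(x)$ be the expected second smallest value among $d(x,x_0),\dots,d(x,x_K)$. Equivalently,*
$$\sigma(x)=\int_0^1\psi\big(\nu(B(x,r))\big)\,dr .$$
*The* intrinsic slack *of the population is $\sigma=\inf_x\sigma(x)$.*

A *gap* of a set $B\subseteq\mathcal X$ is a run of $K$ consecutive rounds with no context in $B$. A chain cannot jump over a gap, so a gap forces it out of $B$.

**Lemma 2** *Let $\nu(B)=p$ and let $k\ge0$ be an integer.*

*(a) If $p<1$, a run of $k\lceil4K/\psi(p)\rceil$ rounds contains no gap of $B$ with probability at most $2^{-k}$.*

*(b) If $\psi(p)\le3/4$, a run of $kK$ rounds contains no gap of $B$ with probability at least $e^{-2k\psi(p)}$.*

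**Proof** (a) The mean waiting time for $K$ consecutive misses is
$$\sum_{i=1}^K(1-p)^{-i}\le(1-p)^{-K}\min\{K,1/p\}\le 2K/\psi(p).$$
Apply Markov's inequality to $k$ disjoint runs.

(b) Considering the first gap shows that a gap begins in one of $K$ given consecutive rounds with probability at most $(1-p)^K+(K-1)p(1-p)^K\le\psi(p)$. The complementary event is increasing in the independent indicators $\mathbf 1[x_t\in B]$. Such events are positively correlated [Harris, 1960], so the probability in question is at least $(1-\psi(p))^k\ge e^{-2k\psi(p)}$. ∎

## 3 Algorithm

In this section we show that $T$ is the price of consistency for the population $\nu$. Let $\mathcal N(\epsilon,\delta)$ be the PAC sample complexity of $\mathcal H$.

> **Algorithm 1: CFTL** [Heidari and Krause, 2018]
>
> In each round $t$, with current hypothesis $h$:
> 1. Compute $l_t=\max_s(\bar y_s-c(s,t))$ and $u_t=\min_s(\bar y_s+c(s,t))$ over the (at most) $K$ preceding rounds.
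> 2. Output the point of $[l_t,u_t]$ nearest to $h(x_t)$.
> 3. Retrain $h$ until $\mathcal N(\epsilon,\delta/2)$ examples have been seen, and keep it fixed afterwards.

The interval is nonempty even for $\gamma=0$, because $\bar y_s-\bar y_{s'}\le c(s,s')\le c(s,t)+c(s',t)$. Also $l_t\le1$ and $u_t\ge0$, so the output lies in $[0,1]$.

**Proposition 1** *Fix any sequence of contexts.*

*(a) If CFTL uses the same $h$ in all rounds $t\ge1$, then $\bar y_t=h(x_t)$ for all $t>\tau$.*

*(b) If the outputs in rounds $1-K,\dots,0$ all equal $1$, then every consistent continuation has $\bar y_t>0$ whenever $t\ge 1$ and $\rho_t<1$.*

**Proof** (a) Suppose $\bar y_t>h(x_t)$ with $t\ge1$. The opposite inequality is symmetric. Then $\bar y_t=\bar y_s-c(s,t)$ for some $s\in[t-K,t-1]$. By Assumption 1,
$$\bar y_s>h(x_t)+c(s,t)\ge h(x_s).$$
Repeat from $s$ until reaching a round $t_0\le0$. This yields a chain of cost $\bar y_{t_0}-\bar y_t<1$, so $t\le\tau$.

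(b) Summing the constraints along a cheapest chain gives $\bar y_t\ge1-\rho_t$. ∎

Part (b) imposes a bad history on the learner. The next theorem shows that choosing its own history saves the learner at most a constant factor.

**Theorem 1** *Let $\nu$ be any population with $T<\infty$.*

*(a) CFTL learns $\mathcal H$ in $\mathcal N(\epsilon,\delta/2)+3T\lceil\log_2(2/\delta)\rceil$ rounds.*

*(b) Let $\mathcal H$ consist of the constants $0$ and $1$, with absolute loss, $\epsilon=1/(6\sqrt K)$ and $\delta=1/16$, so that $\mathcal N(\epsilon,\delta/2)=O(K)$. Every consistent learner needs at least $\lfloor T/2\rfloor$ rounds for some labeling of $\nu$, even if it knows $\nu$.*

**Proof** Part (a) follows from Proposition 1 and Lemma 1.

For (b), number the rounds from $1-K$. Let $n=\max\{0,\lfloor(T-1-K)/2\rfloor\}$, and let $E$ be the event that a chain of cost less than $1/2$ spans $[0,n]$.

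We claim $\Pr[E]>1/4$. This is trivial for $n=0$. Otherwise $K\le2n+K<T$, so with probability above $1/2$ a chain of cost less than $1$ spans $[0,2n+K]$. Cut it at its first vertex $\ge n$. The two parts span $[0,n]$ and $[n+K,2n+K]$, and one of them costs less than $1/2$. Stationarity and a union bound give the claim.

Let the labels be independent of the contexts and Bernoulli with mean either $\frac12+\epsilon$ or $\frac12-\epsilon$. The learner must settle on $1$ in the first case and on $0$ in the second. On $E$, use the contexts alone to select a chain of cost less than $1/2$ from some $s\in(-K,0]$ to some $t\ge n$. Success in fewer than $K+n$ rounds then requires $\bar y_s>1/2$ in the first case and $\bar y_s<1/2$ in the second.

Given the contexts and the learner's coins, $\bar y_s$ depends on fewer than $K$ labels. Each label contributes Kullback–Leibler divergence at most $16\epsilon^2$. By Pinsker's inequality, the two laws of these labels are within total variation $\sqrt{8K\epsilon^2}<1/2$. The two failure probabilities thus sum to at least $\Pr[E]/2>2\delta$. Hence at least $K+n\ge\lfloor T/2\rfloor$ rounds are needed. ∎

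## 4 The Delay of an Arbitrary Population

We now state the main result. Let $M=\min\{K,|\mathrm{supp}\,\nu|\}$.

**Theorem 2** *There is a universal constant $C$ such that, for all $(\mathcal X,d)$, $\nu$, $K$ and $\gamma$,*
$$\frac{K}{16(\gamma+\sigma)}\ \le\ T\ \le\ \frac{CK}{\gamma+\sigma/\ln(2M)} .$$

**Proof of the lower bound** Fix $x$. Rank the rounds by $d(x,x_t)$, breaking ties with i.i.d. uniform marks. Let $a(t)$ be the round of smallest rank in $(t-K,t]$. Then $0\le a(t+1)-a(t)\le K$, so the distinct values among $a(0),\dots,a(n+K-1)$ form a chain spanning $[0,n]$.

Consider the $K+1$ rounds of $(t-K,t+1]$. We have $a(t+1)\ne a(t)$ exactly when the smallest of them is the first or the last. This has probability $2/(K+1)$ and is independent of the sorted distances. When it happens, $a(t)$ and $a(t+1)$ are the two smallest, so their contexts are within twice the second smallest distance of each other.

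For $n\ge K$ the chain therefore has expected cost at most
$$(n+K-1)\,\frac{2}{K+1}\,(2\sigma(x)+\gamma)\le\frac{8n}{K}(\sigma(x)+\gamma).$$
Markov's inequality and the infimum over $x$ give $\Pr[\tau<n]\le8n(\sigma+\gamma)/K$. If $T$ is finite, the left side is at least $1/2$ at $n=T$. ∎

**Proof of the upper bound** A chain spanning $[0,n]$ has at least $n/K$ steps, so $T\le\lceil K/\gamma\rceil$ when $\gamma>0$. It remains to show $T=O(K\ln(2M)/\sigma)$ when $\sigma>0$.

The plan is to choose a weighted family of balls in advance. Gaps repeatedly expel any chain from these balls, and each expulsion costs about a radius. The main task is to avoid charging one movement at many scales. We do not optimize constants.

*Step 1: Weighted balls.* Put $b=2^{10}$, $r_0=\sigma/(4b)$, $r_j=b^jr_0$ and $q_j(x)=\psi(\nu(B(x,r_j)))$. Note that $q_j=0$ once $r_j\ge1$. From $\sigma\le\sigma(x)\le r_0+\sum_{j\ge0}r_{j+1}q_j(x)$ we obtain
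$$\sum_{j\ge0}b^jq_j(x)\ge3\quad\text{for every }x.\tag{2}$$

Call $x$ *dense* if $q_0(x)<1/2$. In that case $\nu(B(x,r_0))>1/(2K)$, by (1). Let $Z$ be a maximal set of dense points with pairwise distances above $2r_0$. Their $r_0$-balls are disjoint, so $|Z|\le2M$. Every dense point is within $2r_0$ of $Z$.

For $z\in Z$ and $j\ge1$, set $\tilde w_j(z)=b^jq_j(z)$ if $q_j(z)\ge b^{-2j}$, and $\tilde w_j(z)=0$ otherwise. By (2), these numbers sum to at least $3-\frac12-\frac1{b-1}>1$. Truncate them when their running total reaches $1$:
$$w_j(z)=\min\Big\{\tilde w_j(z),\ 1-\sum_{1\le i<j}w_i(z)\Big\}.$$
Then $\sum_jw_j(z)=1$, and whenever $w_j(z)>0$,
$$w_j(z)\le b^jq_j(z),\qquad q_j(z)\ge b^{-2j},\qquad q_{j-1}(z)\le2^{-j}.\tag{3}$$
For $j=1$ the last inequality holds because $z$ is dense. For $j\ge2$ we must have $\tilde w_{j-1}(z)<1$, so $q_{j-1}(z)<b^{1-j}\le2^{-j}$.

For each $j\ge1$, scan the points of $Z$ with $w_j>0$ in order of decreasing $w_j$. Keep a point if it is farther than $2r_{j-1}$ from all those already kept, and call the kept set $Z_j$. Each scanned point is within $2r_{j-1}$ of a kept point of at least its weight. Below, $(j,z)$ ranges over pairs with $j\ge1$ and $z\in Z_j$. We have $\sum_{j,z}w_j(z)\le2M$, and
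$$\sum_{j,z}w_j(z)\,\mathbf 1[d(x,z)\le4r_{j-1}]\ge1\quad\text{for every dense }x.\tag{4}$$

*Step 2: A packing bound.* We claim that for $z\in Z_j$ and $1\le i\le j$,
$$|Z_i\cap B(z,2r_j/3)|\le42j/i.\tag{5}$$
Suppose there are $m$ such points. Their $r_{i-1}$-balls are disjoint and lie in $B(z,r_j)$. By (1) and (3), their masses $p_1,\dots,p_m$ satisfy $(1-p_k)^K\le2^{-i}$. Since $1-\sum_kp_k\le\prod_k(1-p_k)$,
$$2^{-20j}\le q_j(z)\le2\prod_k(1-p_k)^{K/2}\le2^{1-im/2}.$$
Hence $im\le40j+2$, which proves (5).

*Step 3: A cheap chain makes few escapes.* Suppose a chain of cost less than $1$ spans $[0,n]$. Embed $\mathcal X$ isometrically in the normed space $\ell_\infty(\mathcal X)$. Join successive contexts of the chain by segments, and append a final segment of length $2$. This gives a curve $\Gamma$ of length less than $3$, parametrized by arc length, whose endpoint is at distance at least $1$ from $\mathcal X$.

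A *$(j,z)$-escape* is a parameter interval on which $\Gamma$ starts within $4r_{j-1}$ of $z$ and ends at distance at least $r_j$ from $z$. Let $N_{j,z}$ be the largest number of $(j,z)$-escapes with disjoint interiors. We claim
$$\sum_{j,z}r_jN_{j,z}\le504.\tag{6}$$

Let $U_{j,z}$ be the ball of radius $r_j/3$ about $z$ in the normed space. Let $V_{j,z}$ be what remains of it after deleting all balls $U_{i,z'}$ with $i<j$. A point lies in sets $V_{j,z}$ for at most one $j$. By (5) with $i=j$, it lies in at most $42$ of them.

Put $f=\|\cdot-z\|$. By (5), the images under $f$ of the deleted balls that meet $U_{j,z}$ have total length at most
$$\sum_{1\le i<j}\frac{42j}{i}\cdot\frac{2r_i}{3}\le28r_j\sum_{k\ge1}(k+1)b^{-k}<\frac{r_j}{16}.$$
During a $(j,z)$-escape, $f\circ\Gamma$ takes every value in $[r_j/256,r_j/3]$. The values it takes while $\Gamma$ is in $V_{j,z}$ thus have measure at least $r_j(\frac13-\frac1{256}-\frac1{16})>r_j/4$. As $f\circ\Gamma$ is $1$-Lipschitz, the escape spends arc length at least $r_j/4$ in $V_{j,z}$. Summing gives $\frac14\sum r_jN_{j,z}\le42\cdot3$, which is (6).

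*Step 4: A long chain makes many escapes.* Let $\Lambda=\lceil\log_2(12M)\rceil$. For $t\in\{1,\dots,n\}$ we define two kinds of exceptional round.

- Round $t$ is *$(j,z)$-lucky* if $B(z,r_j)$ has no gap in the $\Lambda\lceil4K/q_j(z)\rceil$ rounds starting at $t+K$.
- Round $t$ is *$0$-lucky* if, for some non-dense $x\in\{x_t,\dots,x_{t+K-1}\}$, the ball $B(x,r_0)$ has no gap in the $8\Lambda K$ rounds starting at $t+K$.

By Lemma 2(a), the first event has probability at most $2^{-\Lambda}$. The second has probability at most $M2^{-\Lambda}$, because there are almost surely at most $M$ distinct candidates $x$, and they are independent of later rounds. Define
$$R=\#\{0\text{-lucky rounds}\}+\sum_{j,z}w_j(z)\,\#\{(j,z)\text{-lucky rounds}\}.$$
This variable does not depend on the chain, and $\mathbb E R\le3Mn2^{-\Lambda}\le n/4$.

Let $v(t)\in[t,t+K-1]$ be the first vertex of the chain at or after $t$. Let $G_{j,z}$ be the set of $t\in\{1,\dots,n\}$ that are not $(j,z)$-lucky and satisfy $d(x_{v(t)},z)\le4r_{j-1}$.

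For $t\in G_{j,z}$, let $I(t)$ be the run of $K+\Lambda\lceil4K/q_j(z)\rceil\le6\Lambda K/q_j(z)$ rounds starting at $t$. It contains a gap of $B(z,r_j)$ that comes after $v(t)$. There are two cases.

- The chain continues to the end of $I(t)$. It then has a vertex in the gap, which gives a $(j,z)$-escape between two vertices in $I(t)$.
- The chain ends earlier. Then $I(t)$ covers $[t,n]$, and the part of $\Gamma$ from $v(t)$ onward is a $(j,z)$-escape, since $r_j<1$.

Cover $G_{j,z}$ by repeatedly taking $I(t)$ for the first uncovered $t\in G_{j,z}$. The resulting escapes have disjoint interiors, so $|G_{j,z}|\le6\Lambda KN_{j,z}/q_j(z)$. By (3) and (6),
$$\sum_{j,z}w_j(z)|G_{j,z}|\le6\Lambda K\sum_{j,z}b^jN_{j,z}\le3024\,\Lambda K/r_0.$$

The same covering applies to the rounds $t$ that are not $0$-lucky and have $x_{v(t)}$ non-dense. Each run now has at most $9\Lambda K$ rounds. It accounts for arc length at least $r_0$, because $\Gamma$ leaves $B(x_{v(t)},r_0)$. So there are at most $27\Lambda K/r_0$ such rounds.

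Applying (4) to every $t$ with $x_{v(t)}$ dense, we conclude that $\tau\ge n$ implies
$$n\le R+3051\,\Lambda K/r_0 .$$
Take $n=\lceil6102\,\Lambda K/r_0\rceil$. Then $\Pr[\tau\ge n]\le\Pr[R\ge n/2]\le1/2$, so $T\le n=O(K\ln(2M)/\sigma)$. ∎

The theorem determines the growth of the delay for every fixed population. Let $Q(r)=\sup_x\nu(B(x,r))$. Then $p^*=Q(0)$ is the mass of the heaviest atom, and
$$\beta=\liminf_{r\to0}\frac{\ln Q(r)}{\ln r}\in[0,\infty]$$
is the *Frostman dimension* of $\nu$.

**Corollary 1** *Let $\gamma=0$. If $\nu$ is a point mass, then $T=\infty$. Otherwise $T<\infty$ for every $K$, and*
$$\lim_{K\to\infty}\frac{\ln T}{K}=\ln\frac1{1-p^*},\qquad\limsup_{K\to\infty}\frac{\ln T}{\ln K}=1+\frac1\beta .$$

**Proof** Definition 3 gives, for all $r\in[0,1]$,
$$r\,\psi(Q(r))\le\sigma\le r+\psi(Q(r)).\tag{7}$$
Moreover $Q(r)\to p^*$ as $r\to0$. Indeed, suppose balls of radii $1/n$ all have mass at least $a>0$. Then some $x$ lies in infinitely many of them, so $\nu(B(x,2/n))\ge a$ infinitely often, and $\nu(\{x\})\ge a$.

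Hence $\sigma>0$ exactly when $p^*<1$. Using $r=0$ on the right of (7) and arbitrarily small $r$ on the left gives $K^{-1}\ln\sigma\to\ln(1-p^*)$. Theorem 2 now yields all the claims but the last.

If $0<\beta'<\beta$, take $r=(2K)^{-1/\beta'}$. For large $K$ we have $Q(r)\le1/(2K)$, so $\sigma\ge r/2$ and $T=O(K^{1+1/\beta'}\ln K)$.

If $\beta'>\beta$, then $Q(r)\ge r^{\beta'}$ along a sequence $r\to0$. For $K=\lceil2r^{-\beta'}\ln(1/r)\rceil$, inequalities (1) and (7) give $\sigma\le3r$. So $T\ge K^{1+1/\beta'-o(1)}$ along these $K$. ∎

For a fixed finite population, $Q(r)=p^*$ for small $r$ and $M$ is bounded. Thus $\sigma=\Theta(K(1-p^*)^K)$ and $T=\Theta((1-p^*)^{-K})$. This explains the second neighbor in Definition 3: the nearest neighbor would give an answer wrong by a factor of $K$.

## 5 Extensions and Discussion

**Repeated retraining** Lemma 1 gives $\mathbb E\tau\le6T$. By Proposition 1, each change of hypothesis at a predetermined time makes CFTL override at most $6T$ predictions in expectation. Retraining at powers of two therefore costs $O(T\log n)$ expected overrides in $n$ rounds, even when $\gamma=0$.

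**Multi-class outcomes** Heidari and Krause leave open the analysis of outcomes that are distributions over several classes, compared by a metric. For any norm, the same delay $T$ gives a guarantee, provided exact agreement with the hypothesis is replaced by convergence.

Let outcomes lie in a convex set of diameter at most $1$ in a normed space, such as the simplex under total variation. Read consistency and Assumption 1 with the norm in place of the absolute value. The learner outputs a fixed outcome $o$ until training ends in round $0$. It then outputs
$$\bar y_t=e^{-\rho_t}o+(1-e^{-\rho_t})\,h(x_t),$$
computing $\rho_t=\min_{t-K\le s<t}(\rho_s+c(s,t))$ online, with $\rho_s=0$ for $s\le0$.

**Proposition 2** *These outputs are $(\gamma,K)$-consistent, and $\mathbb E\sum_{t\ge1}\|\bar y_t-h(x_t)\|\le10T$.*

**Proof** Let $0<t-s\le K$. Clearly $\rho_t\le\rho_s+c(s,t)$. For the reverse bound we may assume $s\ge1$. Let $u$ be the last vertex $\le s$ of a cheapest chain to $t$. Then $s-u<K$, and
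$$\rho_s\le\rho_u+c(u,s)\le\rho_u+c(u,t)+d(x_s,x_t)\le\rho_t+c(s,t).$$
So $|\rho_s-\rho_t|\le c(s,t)$. Name the two rounds so that $\rho_s\le\rho_t$. Then
$$\bar y_t-\bar y_s=(1-e^{-\rho_s})\big(h(x_t)-h(x_s)\big)+(e^{-\rho_s}-e^{-\rho_t})\big(h(x_t)-o\big).$$
This has norm at most $(1-e^{-\rho_s})c(s,t)+e^{-\rho_s}c(s,t)=c(s,t)$.

Finally, $\|\bar y_t-h(x_t)\|\le e^{-\rho_t}$. Take $k=\lfloor t/(3T)\rfloor$ in the proof of Lemma 1. The cost $\rho_t$ is at least the number of those $k$ independent events that fail. Hence $\mathbb Ee^{-\rho_t}\le((1+e^{-1})/2)^k$, and the sum over $t$ is at most $10T$. ∎

## 6 Examples

We show that neither bound of Theorem 2 can be improved by more than a constant factor. Throughout, $\gamma=0$.

**Example 1 (The lower bound is attained)** *Suppose $\nu(B(x,r))\le\alpha r^\beta$ for all $x$ and $r$, and $\nu(B(x^*,r))\ge r^\beta/\alpha$ for some $x^*$ and all $r\le1$. This includes the uniform distribution on a cube. Then $T=\Theta(K/\sigma)=\Theta(K^{1+1/\beta})$, with constants depending on $\alpha,\beta\in(0,\infty)$.*

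**Proof** By (1), $\sigma\le\sigma(x^*)=O(K^{-1/\beta})$. Uniformly in $x$, we have $\mathbb Ee^{-\lambda d(x,x_t)}=O(\lambda^{-\beta})$, which is at most $1/(2K)$ for some $\lambda=O(K^{1/\beta})$. There are $K^{m+1}$ chains with $m$ steps starting in $(-K,0]$. Each costs less than $1$ with probability at most $e^\lambda(2K)^{-m}$. Summing over $m\ge n/K$ gives $\Pr[\tau\ge n]\le2Ke^\lambda2^{-n/K}$. So $T=O(K^{1+1/\beta})$, and Theorem 2 gives the rest. ∎

The next two examples use the negative association of the indicators $\mathbf 1[x_t=a]$, indexed by finitely many rounds $t$ and points $a$ [Joag-Dev and Proschan, 1983]. Specifically, suppose some events depend on disjoint sets of these indicators and are all increasing or all decreasing. Then the probability of their intersection is at most the product of their probabilities.

**Example 2 (The upper bound is attained)** *Let $\nu$ be uniform on a space of $M$ points at mutual distance $1$, where $4\le M\le K$. Then $T\ge K\ln(M/4)/(8\sigma)$.*

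**Proof** Here $\sigma=\psi(1/M)\le2/e<3/4$. Put $k=\lfloor\ln(M/4)/(2\sigma)\rfloor$. By Lemma 2(b), each point has no gap in the $kK$ rounds starting at $1-K$ with probability at least $4/M$. By negative association, some point has no gap with probability at least $1-e^{-4}$. For $k\ge2$, its arrivals form a chain of cost zero spanning $[0,(k-2)K]$. Hence $T\ge K\max\{1,k-2\}\ge K(k+1)/4$. ∎

The logarithm is not an effect of high dimension. Many scales can play the role of many points.

**Example 3 (The upper bound is attained on the line)** *For every large $K$ there is a population on $[0,1]$ with $T=\Omega(K\ln K/\sigma)$.*

**Proof** Let $m=\lfloor K^{1/3}\rfloor$, $\lambda=\frac14\ln m$ and $\theta=4^{-m}/16$. For $m<j\le2m$, place at $a_j=2^j\theta$ an atom of mass $p_j$, where $\psi(p_j)=\lambda2^{-j}$. By (1), $p_j=O(m/K)$, so the atoms have total mass $o(1)$. Spread the remaining mass uniformly on $A=[0,K^2\theta]$.

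If $|x-a_j|\le a_j/8$ for some $j$, then $B(x,a_j/8)$ has mass $p_j$, so $\sigma(x)\ge\theta\lambda/8$. For any other $x$, the ball $B(x,\theta\lambda)$ has mass at most $2\lambda/K^2$, so $\sigma(x)\ge\theta\lambda/2$. Thus $\sigma\ge\theta\lambda/8$.

Divide the $n=4^mK$ rounds starting at $1-K$ into nested dyadic blocks, with $2^jK$ rounds per block at level $j\in(m,2m]$. Call a level-$j$ block *good* if it contains no gap of $\{a_j\}$. By Lemma 2(b), this has probability at least $e^{-2\lambda}=m^{-1/2}$. By negative association, a given round lies in no good block with probability at most $e^{-\sqrt m}$.

Select the maximal good blocks. They are disjoint, and there are at most $2^m$ of them. In each, take all arrivals of that block's atom as vertices. Also take every arrival in $A$ that is not between two such arrivals in one selected block. With probability at least $1-n2^{-K}$, the set $A$ has no gap. In that case the vertices meet every run of $K$ of these rounds, so they form a chain spanning $[0,n-2K]$.

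Charge each nonzero step involving an atom to the block of its larger endpoint. A level-$j$ block is charged at most $2a_j$, so the total is at most $2\theta4^m=1/8$.

Every other step costs at most $K^2\theta$. The vertices in $A$ number at most $2K$ per selected block, plus the uncovered rounds. These steps therefore have expected total cost at most
$$K^2\theta\big(2K2^m+ne^{-\sqrt m}\big)=o(1).$$
So $\Pr[\tau\ge n-2K]\to1$, and $T>n-2K\ge K/(32\theta)\ge K\lambda/(256\sigma)$. ∎

## 7 Conclusion

Exact consistency over a finite window is compatible with learning in every population that is not a single point. The population acts as an additive slack equal to a second-nearest-neighbor distance, up to a logarithmic factor that cannot be removed. Two questions remain open:

- *A constant-factor formula:* Examples 2 and 3 show that such a formula must account for a chain's freedom to choose among both locations and scales.
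- *Strategic arrivals:* With $\gamma=0$, an applicant who resubmits the same application every $K$ rounds preserves a precedent forever. It would be useful to quantify the damage that a smaller share of strategic arrivals can do.
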